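# Width exponents for exact ReLU realization of planar refinement iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a scalar dyadic refinement operator on $\mathbb R^2$ with a finite mask, and let $g$ be a compactly supported continuous piecewise linear seed. The iterates $V^ng$ are known to have exact ReLU realizations of bounded width and depth $O(n)$. We ask how much width is needed at each prescribed depth. For all $n\ge1$ and $L\ge2$, we realize $V^ng$ with $L$ hidden layers and width $2^{n/(L-1)}$ times a fixed polynomial in $\lceil n/(L-1)\rceil$. Conversely, width of order $2^{n/(L-1)}$ is necessary whenever the iterates have of order $4^n$ corners. This condition holds, for example, for every nonzero seed and almost every mask on a given support containing $\{0,1\}^2$.

On the line, width $O(2^{n/L})$ always suffices, so for these cascades the second variable costs exactly one layer in the exponent. In each dimension $d\ge3$ we give one mask and two linearly equivalent seeds whose optimal widths have the different orders $2^{n/(L-1)}$ and $2^{n/(L-2+1/(d-1))}$.

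## 1 Introduction

### 1.1 Background and motivation

Refinement iterates can have exponentially many affine pieces and still be computed exactly by small networks. Daubechies et al. [1] proved this on the line, with fixed width and depth linear in the number of refinement steps. Gantumur [2] obtained the same orders for the planar operators

$$
(Vf)(z)=\sum_{j\in\mathbb Z^2}c_j\,f(2z-j),\qquad z\in\mathbb R^2, \tag{1.1}
$$

with a finite mask $(c_j)$ and a compactly supported continuous piecewise linear (CPwL) seed. General lattices, dilations and forcing terms have since been treated in [3, 4], again with fixed width and depth $O(n)$.

The lower bounds in this literature count affine pieces along a line, as in Telgarsky [6]. For suitable examples they show that width $W$ and depth $L$ must satisfy $(W+1)^L\gtrsim2^n$; see [3, Section 1] and Li and Wang [5]. This settles the order of the depth at fixed width, but it leaves a large gap at small depth. With two hidden layers in the plane, it gives width $\gtrsim2^{n/2}$, while Zanotti's theorem for general planar CPwL functions [7] gives width $O(4^n)$.

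Piece counting also gives the same exponent on the line and in the plane. In [2], the second variable complicates the construction, because the seams become strips and the atoms cannot be products of univariate hats. We show that it also changes the cost of the best possible network, and we determine the change at every depth.

### 1.2 Main theorems

Depth means the number of hidden layers. Let $\mathsf W_L(f)$ be the least width of a ReLU network of depth $L$ that equals $f$ on the whole space.

A *corner* of a planar CPwL function is a point near which it agrees with no network of depth one. Let $\kappa_n$ be the number of corners of $V^ng$. We call the pair $(V,g)$ *corner-rich* if $\inf_n4^{-n}\kappa_n>0$.

**Theorem 1.1.** *Let $V$ be given by (1.1) with a finite real mask, and let $g:\mathbb R^2\to\mathbb R$ be compactly supported and CPwL. There are constants $C,\sigma>0$, depending only on $V$ and $g$, such that the following hold for all $n\ge1$ and $L\ge2$.*

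*(i) With $m=\lceil n/(L-1)\rceil$,*
$$
\mathsf W_L(V^ng)\le C\,m^\sigma\,2^{n/(L-1)}.
$$
*For a rational mask one may take $\sigma=3$.*

*(ii) If $(V,g)$ is corner-rich, then*
$$
\mathsf W_L(V^ng)\ge C^{-1}\,2^{n/(L-1)}.
$$
*This bound holds for the largest of the first $L-1$ hidden layers, however wide the last one is.*

For a corner-rich pair and fixed $L$, the optimal width is therefore $2^{n/(L-1)+O(\log n)}$. At the other extreme, part (i) with $L=n+1$ gives the theorem of [2] with depth exactly $n+1$. For a corner-rich pair and a large fixed width $W$, the least possible depth satisfies
$$
\frac{n}{\log_2W+O(1)}+1\le L\le\frac{n}{\log_2W-O(\log\log W)}+2.
$$

Part (ii) needs some hypothesis, since $Vg=g$ can occur. The one we use is satisfied widely.

**Proposition 1.2.** *The pair $(V,g)$ is corner-rich in each of the following cases.*

*(a) The mask obeys the sum rule, meaning that its sum over each coset of $2\mathbb Z^2$ is $1$, and $g\ne0$ is supported in $(0,1)^2$.*

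*(b) The seed $g\ne0$ and a finite set $S\supset\{0,1\}^2$ are given, and the mask lies outside a null subset of $\mathbb R^S$ depending on $g$.*

*(c) The iterates converge as distributions to some $\varphi\ne0$ with $\partial_{\nu_1}\cdots\partial_{\nu_r}\varphi\in L^1$, where $\nu_1,\dots,\nu_r$ are the edge directions of a triangulation for $g$.*

Case (c) includes the Courant hat with any tensor-product B-spline mask of degree at least two in each variable.

The exponent $1/(L-1)$ is specific to the plane.

**Theorem 1.3.** *(i) On the line, every finite dyadic mask and every compactly supported CPwL seed satisfy $\mathsf W_L(V^ng)\le C2^{n/L}$, with $C$ independent of $n,L\ge1$.*

*(ii) Let $d\ge3$, and on $\mathbb R^d$ put*
$$
(Vf)(x)=\sum_{j\in\{0,1\}^d}f(2x-j),\qquad g_B(x)=\max\{0,\,1-\|Bx\|_1\}.
$$
*Let $B_0$ be a $d\times d$ matrix with zero diagonal whose other entries are algebraically independent over $\mathbb Q$. For every sufficiently large $\lambda$,*
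$$
\mathsf W_L(V^ng_{\lambda I})\asymp2^{n/(L-1)},\qquad
\mathsf W_L(V^ng_{\lambda B_0})\asymp2^{n/\left(L-2+\frac1{d-1}\right)},
$$
*with constants independent of $n\ge1$ and $L\ge2$.*

For instance, in $\mathbb R^3$ with two hidden layers, a linear change of the seed raises the optimal width from order $2^n$ to order $4^n$.

### 1.3 Proof idea and scope

Mukherjee and Basu [8] observed that $\max\{0,x,y\}$ has no realization with one hidden layer. Safran [9] uses the fact that, in a network with two hidden layers, such local obstructions must lie on first-layer hyperplanes. Our lower bounds carry this idea to every depth. A grid argument finds cubes on which all the early layers are affine, and the remaining layers must account for the corners in those cubes.

Most of the work is in the upper bound. As in [1, 2], we use the matrix cascade and atoms that vanish near the seams. We also use digit extraction away from thin strips and the lookup of $M^2$ values by two layers of width $O(M)$. Both are familiar in network approximation; see [11].

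To meet the lower bound, each of the first $L-1$ layers must read a full block of digits. Just one further layer remains for evaluating the atom, applying its coefficient and removing the seam errors. Two constructions make this possible. The first is a two-layer block of width $O(M)$ that produces any subset of an $M\times M$ array of atoms and can be switched off inside its own last layer. The second lets the matrix product lag behind the digit extraction, and supplies the missing factors through those switches.

Weights are unrestricted real numbers throughout. We do not determine whether the factor $m^\sigma$ is necessary, and for $d\ge3$ we treat only the stated examples.

### 1.4 Organization of the paper

Section 2 sets up the cascade. Section 3 studies corners and proves Theorem 1.1(ii) and Proposition 1.2. Section 4 builds the two-layer block, and Section 5 uses it to prove Theorem 1.1(i). Section 6 proves Theorem 1.3, and Section 7 lists the remaining questions.

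## 2 Preliminaries and notation

### 2.1 Network conventions

We write $t_+=\max\{t,0\}$ and $[N]=\{0,\dots,N-1\}$. Networks are fully connected, with an affine output and no skip connections. Their width is the size of the largest hidden layer.

An affine change of the input costs nothing. A linear combination of networks of equal depth has the same depth, and the widths add.

A function is *shallow* if it is a finite linear combination of functions $\ell_+$ with $\ell$ affine. A univariate CPwL function with $b$ breakpoints is such a combination with $b+O(1)$ terms.

### 2.2 The cascade identity

We work with $f_n(z)=(V^ng)(2^{-n}z)$, which has the same optimal widths and the same number of corners as $V^ng$. By (1.1),

$$
f_{n+1}(z)=\sum_jc_j\,f_n(z-2^nj). \tag{2.1}
$$

Consequently

$$
f_n(z)=\sum_{k\in\mathbb Z^2}w_n(k)\,g(z-k), \tag{2.2}
$$

where $w_0$ is the unit mass at $0$ and the arrays $w_n$ obey the recursion (2.1).

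Translating the seed, or translating the mask by an integer vector, translates the functions $V^ng$ by a convergent sequence of vectors. None of our statements is affected. We may thus assume, when convenient, that the mask and the seed are supported in $[0,K)^2$ for an integer $K$.

For $q\in\{0,1\}^2$ define
$$
(T_q)_{p,p'}=c_{q+2p-p'},\qquad p,p'\in[K]^2.
$$
For a word $\omega=\omega_1\cdots\omega_n$ over $\{0,1\}^2$, put $T_\omega=T_{\omega_1}\cdots T_{\omega_n}$ and $k_\omega=\sum_i2^{n-i}\omega_i$. The following is the discrete form of [2, Corollary 2.6].

**Lemma 2.1.** *Let the arrays $a_n$ on $\mathbb Z^2$ obey (2.1), with $a_0$ supported in $[K]^2$. Then $a_n$ is supported in $[K2^n]^2$, and for every word $\omega$ of length $n$,*
$$
\bigl(a_n(k_\omega+2^np)\bigr)_{p\in[K]^2}=T_\omega a_0.
$$

*Proof.* Both claims follow by induction. For the second, the substitution $p'=q+2p-j$ gives
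$$
a_{n+1}(2^nq+k_\omega+2^{n+1}p)=\sum_{p'}c_{q+2p-p'}\,a_n(k_\omega+2^np'),
$$
and only $p'\in[K]^2$ contributes. ∎

### 2.3 Special atoms

Put $Q=[\frac14,\frac34]^2$. Following [2], a *special atom* is a nonnegative CPwL function supported in $Q$. Expanding $g$ in the nodal basis of a sufficiently fine triangulation writes it as a finite linear combination of translated special atoms [2, Proposition 5.1].

## 3 Corners and the lower bound

We first describe corners by a quantity that is linear in the function. We then bound how many of them a network can produce, and count them for refinement iterates.

### 3.1 The corner defect

Let $f$ be CPwL on $\mathbb R^d$. Near a point $p$ we have $f(p+h)=f(p)+f'_p(h)$, with $f'_p$ positively homogeneous. The *defect* $\delta f(p)$ is the class of the function
$$
h\longmapsto f'_p(h)-f'_p(-h)
$$
modulo linear functions. It is local, linear in $f$, and commutes with translations. We call $p$ a *corner* if $\delta f(p)\ne0$. The next lemma shows that in the plane this agrees with the definition in §1.2.

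**Lemma 3.1.** *(a) A shallow function has no corners.*

*(b) If $d=2$ and $p$ is not a corner, then near $p$ the function $f$ is an affine function plus a linear combination of terms $|\ell|$. Here each $\ell$ is affine and vanishes along a crease of $f$ through $p$.*

*(c) A nonzero compactly supported CPwL function on $\mathbb R^2$ has at least one corner, and only finitely many.*

*Proof.* Part (a) follows from $t_+-(-t)_+=t$.

In (b), $f'_p$ is a linear function plus an even function. Its crease rays therefore come in opposite pairs with equal jumps in the normal derivative. Subtracting a multiple of $|\ell|$ for each pair removes all creases.

For (c), part (a) shows that corners occur only at vertices of a subdivision. Let $p$ be a vertex of the convex hull of the support. Then $f'_p$ is nonzero and is supported in a cone of angle less than $\pi$. Thus $f'_p(h)-f'_p(-h)$ vanishes on an open set without vanishing identically, and so it is not linear. ∎

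### 3.2 Cubes on which the early layers are affine

**Lemma 3.2.** *Suppose the first $j\ge0$ hidden layers of a network on $\mathbb R^d$ have at most $W$ neurons each. Divide a cube into $N^d$ equal closed subcubes. Then the outputs of these layers are affine on all but at most*
$$
d\,4^{d-1}N^{d-1}(W+1)^j
$$
*of the subcubes.*

*Proof.* The *pattern* of a point is the set of neurons in these layers that have positive preactivation there. By induction on the layers, the points with a given pattern form a convex set on which all the outputs are affine.

A line carries at most $(W+1)^j$ patterns. Indeed, on an interval where the preceding layers are affine, each neuron of the next layer changes state at most once.

The edges of the subcubes lie on $d(N+1)^{d-1}\le d(2N)^{d-1}$ lines. On each line, fewer than $(W+1)^j$ edges have endpoints with different patterns. Each edge belongs to at most $2^{d-1}$ subcubes. A subcube with no such edge has the same pattern at all its vertices, and hence everywhere by convexity. ∎

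*Proof of Theorem 1.1(ii).* Take a realization of $f_n$ of depth $L$ whose first $L-1$ layers have width at most $W$. Cover $[0,K2^n]^2$ by an $N\times N$ grid of unit squares, with $N=K2^n+1$. Choose the offset so that no grid line contains a corner.

By (2.2), every corner of $f_n$ is an integer translate of a corner of $g$. Each square therefore contains at most $\kappa_0$ corners. If the first $L-1$ layers are affine on a square, then $f_n$ agrees there with a shallow function, and the square contains no corner. Lemma 3.2 gives
$$
\kappa_n\le8\kappa_0\,(K2^n+1)\,(W+1)^{L-1}.
$$
For a corner-rich pair it follows that $(W+1)^{L-1}\ge\gamma2^n$, with a constant $0<\gamma\le1$. Hence $2W\ge W+1\ge\gamma2^{n/(L-1)}$. ∎

### 3.3 Corner-rich cascades

**Lemma 3.3.** *If $(V,g)$ is not corner-rich, then almost every point has a neighborhood in which $V^ng$ has no corners for all sufficiently large $n$.*

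*Proof.* All defects of all the $f_n$ lie in the finite-dimensional span of the defects of $g$. Fix a basis of this span. For $\xi\in[0,1)^2$, each coordinate of the array $k\mapsto\delta f_n(\xi+k)$ satisfies the hypotheses of Lemma 2.1. Let $\mathcal B$ be the finite set of nonzero initial arrays obtained in this way.

Let $\alpha_n$ be the proportion of words $\omega$ of length $n$ such that $T_\omega b\ne0$ for some $b\in\mathcal B$. Different such words give different corners, so $\kappa_n\ge\alpha_n4^n$. Also $\alpha_n$ is nonincreasing, since $T_\omega b=0$ implies $T_qT_\omega b=0$. The hypothesis therefore forces $\alpha_n\to0$.

Let $U$ be the span of all vectors $T_\omega b$, including those with the empty word. Choose a basis of the form $T_{\omega^i}b_i$. The proportion of words $\omega$ of length $l$ with $T_\omega U\ne\{0\}$ is at most
$$
\sum_i4^{|\omega^i|}\alpha_{l+|\omega^i|},
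$$
which tends to zero as $l\to\infty$. If $T_\omega U=\{0\}$, then no $V^ng$ with $n\ge l$ has a corner in any of the squares
$$
p+2^{-l}\bigl(k_\omega+(0,1)^2\bigr),\qquad p\in[K]^2.
$$
As $l$ and $\omega$ vary, these squares cover almost all of $[0,K]^2$. Outside that window the iterates vanish. ∎

*Proof of Proposition 1.2.* (a) The sum rule makes every column of every $T_q$ sum to $1$. Thus $T_\omega w_0\ne0$ for all $\omega$, and $w_n$ has at least $4^n$ nonzero entries. The translates in (2.2) have disjoint supports, so each nonzero entry gives a corner by Lemma 3.1(c).

(b) Fix a corner $p$ of $g$. Choose $l\ge1$ so that $\delta g(p+j)=0$ for all integer vectors $j$ with $\|j\|_\infty\ge2^{l-1}$. For $n>l$, consider the $4^{n-l-1}$ points
$$
k=2^{l+1}k'+(2^l,2^l),\qquad k'\in[2^{n-l-1}]^2.
$$
The defect $\delta f_n(p+k)=\sum_jw_n(k-j)\,\delta g(p+j)$ is a vector-valued polynomial in the mask. We show that this polynomial is nonzero.

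Put $c_{(0,0)}=t$, put $c_j=1$ at the other three points of $\{0,1\}^2$, and put $c_j=0$ elsewhere. Then $w_n(k_\omega)$ is $t$ raised to the number of letters $(0,0)$ in $\omega$. For $\|j\|_\infty<2^{l-1}$, the word of $k-j$ consists of the word of $k'$ followed by the $l+1$ letters of $(2^l,2^l)-j$. Both coordinates of the latter vector lie strictly between $2^{l-1}$ and $2^{l+1}$. It therefore has $l$ zero letters if $j=0$, and fewer otherwise. So the leading coefficient in $t$ is $\delta g(p)\ne0$.

Outside a countable union of null sets, we thus have $\kappa_n\ge4^{n-l-1}$ for every $n>l$. The remaining $\kappa_n$ are positive, because by (2.1) an iterate without corners is followed only by iterates without corners.

(c) Suppose the pair is not corner-rich, and write $\mathcal D=\partial_{\nu_1}\cdots\partial_{\nu_r}$. Every crease of $V^ng$ is parallel to some $\nu_i$. By Lemma 3.1(b), $\mathcal DV^ng=0$ on any open set free of corners. Lemma 3.3 then shows that $\mathcal D\varphi$ vanishes on an open set of full measure. Since it belongs to $L^1$, it is zero. But $\varphi$ has compact support, so its Fourier transform is continuous and now vanishes off finitely many lines. This gives $\varphi=0$, a contradiction. ∎

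## 4 A two-layer block that can be switched off

Fix a special atom $H$. We realize any subset of an $M\times M$ array of its translates with $O(M)$ neurons. The realization will have an additional property: near the boundary of the array, its output stays zero when all last-layer preactivations are lowered by a common amount.

We use two representations of $H$. The first lets a whole row of atoms share its last-layer neurons. The second has the additional property, but it uses separate neurons for each atom.

### 4.1 Representation by graphs

**Lemma 4.1.** *There are finitely many real numbers $J_i$ with $\sum_iJ_i=0$, and univariate CPwL functions $\gamma_i$ supported in $[0,1]$, such that*
$$
H(x,y)=\sum_iJ_i\,\bigl(y-\gamma_i(x)\bigr)_+\qquad\text{on }\mathbb R^2.
$$

*Proof.* Triangulate $[0,1]^2$ so that $H$ is affine on each triangle. Let $0=x_0<\dots<x_r=1$ be the abscissas of the vertices. Cut the nonvertical edges into segments along the lines $x=x_j$. For a segment $e$, let $J_e$ be the upward jump of $\partial_yH$ across it. Keep only the segments with $J_e\ne0$; these lie in $Q$.

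Write $e(x)$ for the height of $e$ above $x$. On each slab $x_{j-1}\le x\le x_j$ we have
$$
H(x,y)=\sum_{e\text{ in the slab}}J_e\bigl(y-e(x)\bigr)_+,\qquad\sum_{e\text{ in the slab}}J_e=0.
$$
The formulas for adjacent slabs agree on their common line. Hence, at each endpoint $p$, the sum of $J_e$ over segments arriving from the left equals the sum over segments leaving to the right. Call this number $J_p$.

Let $\gamma_p$ be the piecewise linear function with nodes $x_j$ whose graph passes through $p$, and which vanishes at the other nodes and outside $[0,1]$. For a segment $e$ with endpoints $p,p'$, put $\gamma_e=\gamma_p+\gamma_{p'}$. With $\Phi[\gamma]=(y-\gamma(x))_+-y_+$, we claim that
$$
H=\sum_eJ_e\,\Phi[\gamma_e]-\sum_pJ_p\,\Phi[\gamma_p].
$$
On a given slab, the segments in that slab contribute $H$. A segment in an adjacent slab has $\gamma_e=\gamma_p$ there, where $p$ is its endpoint on the common line. These contributions cancel the second sum, and all other terms vanish. For $x\notin[0,1]$ both sides are zero.

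This proves the representation. Evaluating it at $(0,1)$ gives $\sum_iJ_i=0$. ∎

### 4.2 Representation by tetrahedra

The next lemma is a planar form of Calegari's decomposition into simplex functions [10]. We include the proof because we need control of the supports.

**Lemma 4.2.** *The atom $H$ is a finite signed sum of functions $u_+-v_+$, where $u,v$ are shallow and $u_+=v_+$ outside the interior of $Q$.*

*Proof.* Triangulate $Q$ compatibly with $H$, and choose $o\in Q$ on no line spanned by an edge. For each triangle $\Theta$ of the graph of $H$ over $Q$, let $\Delta_\Theta\subset\mathbb R^3$ be the convex hull of $\Theta$ and $(o,0)$. Discard the degenerate tetrahedra. Put $\Omega=\{(z,t):0<t<H(z)\}$.

From a generic point of positive height, follow the ray pointing away from $(o,0)$. The ray stays at positive height and eventually lies outside $\Omega$. It crosses $\Theta$ exactly when its starting point is in $\Delta_\Theta$. Whether this crossing enters or leaves $\Omega$ depends only on which side of the plane of $\Theta$ contains $(o,0)$. Hence
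$$
\mathbf 1_\Omega=\sum_\Theta\pm\mathbf 1_{\Delta_\Theta}\qquad\text{almost everywhere}.
$$
Integrating in $t$ expresses $H$ almost everywhere as the signed sum of the vertical thicknesses of the tetrahedra.

By the choice of $o$, no face is vertical. Each thickness is therefore the positive part of the minimum of the upper face functions minus the maximum of the lower ones. It is continuous and vanishes outside the interior of $Q$. In particular, the identity for $H$ holds everywhere.

With two upper and two lower faces, the thickness is $u_+$ with $u$ shallow, and we take $v=0$. Otherwise it equals
$$
\min\{u,\ell\}_+=u_+-(u-\ell_+)_+,
$$
where $\ell$ is affine and $u$ is the minimum of two affine functions. ∎

### 4.3 The block

**Proposition 4.3.** *Let $M\ge2$ and $S\subset[M]^2$. There are $O(M)$ affine functions $\ell_i$, $O(M)$ functions $h_j\in\operatorname{span}\{(\ell_i)_+\}$, and real numbers $\epsilon_j$ such that*

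$$
\sum_j\epsilon_j\,h_j(z)_+=\sum_{q\in S}H(z-q)\qquad\text{for all }z\in\mathbb R^2, \tag{4.1}
$$

$$
\sum_j\epsilon_j\,\bigl(h_j(z)-P\bigr)_+=0\qquad\text{for all }P\ge0,\ z\notin(\tfrac18,M-\tfrac18)^2. \tag{4.2}
$$

*The implied constants depend only on $H$.*

*Proof.* For $b\in[M]$, put $S_b=\{a:(a,b)\in S\}$ and $\Gamma_{i,b}(x)=\sum_{a\in S_b}\gamma_i(x-a)$. By Lemma 4.1, for all real $x$ and $Y$,

$$
\sum_iJ_i\bigl(Y-\Gamma_{i,b}(x)\bigr)_+=\sum_{a\in S_b}H(x-a,Y). \tag{4.3}
$$

We substitute for $Y$ a function that rises through row $b$ and comes back down in a strip common to all rows:
$$
\mu(y)=\tfrac34-4\bigl(y-M+\tfrac14\bigr),\qquad Y_b(y)=\min\bigl\{y-b,\ \tfrac34,\ \mu(y)\bigr\}.
$$
The first group of functions $h_j$ consists of the $Y_b(y)-\Gamma_{i,b}(x)$, with coefficients $J_i$. There are $O(M)$ of them, and all their creases lie on $O(M)$ vertical and horizontal lines.

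This group satisfies (4.2). Indeed, by (4.3) its contribution to the left side is
$$
\sum_{(a,b)\in S}H\bigl(x-a,\ Y_b(y)-P\bigr).
$$
If $x\notin(\frac18,M-\frac18)$, every term vanishes because of the first argument. If $y\notin(\frac18,M-\frac18)$, then $Y_b(y)-P\le\frac14$, and again every term vanishes.

Now take $P=0$. Considering separately $y\le b+\frac34$, $y\ge M-\frac14$, and the interval between, we find
$$
H\bigl(x,Y_b(y)\bigr)=H(x,y-b)+H\bigl(x,\mu(y)\bigr).
$$
So the first group produces the right side of (4.1) together with the error
$$
\sum_{a\in[M]}n_a\,H\bigl(x-a,\mu(y)\bigr),\qquad n_a=\#\{b:(a,b)\in S\}.
$$
Because the return strip is shared, the error consists of only $M$ atoms.

We subtract these atoms one at a time, using Lemma 4.2 composed with $(x,y)\mapsto(x-a,\mu(y))$. This adds $O(M)$ neurons to each layer. Each resulting pair $u,v$ satisfies $u_+=v_+$ outside
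$$
(a+\tfrac14,a+\tfrac34)\times(M-\tfrac14,M-\tfrac18)\subset(\tfrac18,M-\tfrac18)^2.
$$
For $P\ge0$, the equality $u_+=v_+$ implies $(u-P)_+=(v-P)_+$. Hence the second group also satisfies (4.2). ∎

## 5 Recursive realization at a prescribed depth

In this section we put
$$
s=L-1,\qquad m=\lceil n/s\rceil,\qquad M=2^m.
$$
Each of the first $s-1$ layers will read one base-$M$ digit in both coordinates. The last two layers will contain the blocks of Section 4.

### 5.1 Reduction to nonnegative matrices and bits

**Lemma 5.1.** *The function $f_n$ is a linear combination of boundedly many translates of functions*

$$
F(z)=\sum_{q_1,\dots,q_s\in[M]^2}u^\top A_1(q_1)\cdots A_s(q_s)\,v\ H\Bigl(z-\sum_{t=1}^sM^{s-t}q_t\Bigr). \tag{5.1}
$$

*Here $H$ belongs to a fixed finite list of special atoms, $u$ and $v$ are nonnegative vectors of length $D=2K^2$, and*

$$
A_t(q)=\sum_{\tau=1}^R\beta_{t,\tau}(q)\,E_\tau,\qquad\beta_{t,\tau}(q)\in\{0,1\}, \tag{5.2}
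$$

*with entrywise nonnegative matrices $E_\tau$. If the mask has $r$ nonzero coefficients, then $R=O(m^{r+1})$. If it is rational, then $R=O(m)$.*

*Proof.* By §2.3, (2.2) and Lemma 2.1, it suffices to treat $\sum_\omega(T_\omega)_{p,0}H(z-k_\omega)$ for a fixed $p\in[K]^2$. Split $T_q=T_q^+-T_q^-$ into its entrywise positive and negative parts, and set
$$
\widetilde T_q=\begin{pmatrix}T_q^+&T_q^-\\T_q^-&T_q^+\end{pmatrix}.
$$
Since $(I,-I)\widetilde T_q=T_q(I,-I)$, the entry $(T_\omega)_{p,0}$ is the difference of two fixed entries of $\widetilde T_\omega$.

Prepend $sm-n$ digit positions, at which the zero digit has matrix $I$ and the other digits have matrix $0$. Grouping the positions into blocks of length $m$ gives (5.1).

Each entry of $A_t(q)$ is a sum of at most $D^m$ monomials of degree at most $m$ in the numbers $|c_j|$. There are at most $(m+1)^r$ distinct monomials. Write their multiplicities in binary. Then (5.2) holds with the matrices that have a single nonzero entry, equal to $2^i$ times a monomial, where $1\le2^i\le D^m$.

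A rational mask becomes integral after multiplication by a constant, which only rescales $f_n$. The entries of $A_t(q)$ are then integers with $O(m)$ bits, and no monomials are needed. ∎

### 5.2 A penalty for the seams

We state this step in dimension $d$, since it is used again in Section 6. Let $N_0,\dots,N_j$ be positive integers, with $j\ge1$, such that each ratio $N_{t-1}/N_t$ is an integer at most $M$. Define
$$
G_\eta=\bigl\{z\in[0,N_0]^d:\ \operatorname{dist}(z_i,N_j\mathbb Z)\ge\eta\ \text{ for all }i\bigr\}.
$$

**Lemma 5.2.** *There is a function $\pi\ge0$, realized with depth $j+1$ and width $O(dM)$, that vanishes on $G_{1/8}$ and has the following property. For every network output $h$ there is $\Lambda>0$ such that $h-\Lambda\pi\le0$ outside $G_{1/16}$.*

*Proof.* The function $\phi_t(x)=\operatorname{dist}(x,N_t\mathbb Z\cap[0,N_{t-1}])$ has $O(M)$ breakpoints. The composition $\phi=\phi_j\circ\dots\circ\phi_1$ is $1$-Lipschitz and equals $\operatorname{dist}(x,N_j\mathbb Z)$ on $[0,N_0]$. Put
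$$
\pi(z)=\sum_{i=1}^d\Bigl[\bigl(\tfrac18-\phi(z_i)\bigr)_++\operatorname{dist}\bigl(z_i,[0,N_0]\bigr)\Bigr].
$$
This has the stated depth and width, and it vanishes on $G_{1/8}$. Outside $G_{1/16}$ it is at least $\frac1{16}$, and also at least the distance to $[0,N_0]^d$. The last claim follows because $h$ grows at most linearly. ∎

### 5.3 The delayed matrix cascade

Let $s\ge2$ and $N_t=M^{s-t}$. Apply §5.2 with $d=2$ and $j=s-1$, and write $G=G_{1/16}$. For $z\in G$, define digits and residuals by $z_0=z$ and
$$
z_{t-1}=N_tq_t+z_t,\qquad q_t\in[M]^2,\quad z_t\in[0,N_t)^2\qquad(1\le t\le s-1).
$$
Their coordinates are written $q_{t,i}$ and $z_{t,i}$. Put
$$
\rho_t=u^\top A_1(q_1)\cdots A_t(q_t).
$$
For $t\le0$ set $q_t=0$, $A_t=I$ and $\rho_t=u^\top$. After adding $I$ to the list of matrices $E_\tau$, formula (5.2) also holds for these $t$, with constant bits.

A function on $G$ is *available at level $t$* if it agrees on $G$ with an affine function of the outputs of hidden layer $t$. Level $0$ is the input.

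**Lemma 5.3.** *There are $s-1$ layers of width $O(RM)$ such that, for $0\le t\le s-1$, the following are available at level $t$:*

*(a) $z_t$, every function of $q_{t,1}$ alone, and every function of $q_{t,2}$ alone;*

*(b) all the bits $\beta_{t-1,\tau}(q_{t-1})$;*

*(c) the row vectors $\rho_{t-2}$, $z_{t,1}\rho_{t-2}$ and $z_{t,2}\rho_{t-2}$.*

*Proof.* We use one gate. Suppose $y\ge0$ and $\lambda$ are available at some level, with $|\lambda|\ge\frac1{16}$ on $G$. For $\Lambda\ge16\sup_Gy$,

$$
y\,\mathbf 1[\lambda>0]=(\Lambda\lambda)_+-(\Lambda\lambda-y)_+\qquad\text{on }G. \tag{5.3}
$$

If a bit $\beta$ is available at the same level, replace $\lambda$ by $\lambda-(1+\sup_G|\lambda|)(1-\beta)$. The same two neurons then give $y\beta\,\mathbf 1[\lambda>0]$. The choice $\lambda=1$ gives $y\beta$.

At level $0$, all the listed functions are affine in $z$. Suppose they are available at level $t\le s-2$, and put
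$$
\lambda_{i,a}=z_{t,i}-aN_{t+1},\qquad i=1,2,\quad1\le a<M.
$$
This is congruent modulo $M$ to the $i$-th coordinate of the input, so $|\lambda_{i,a}|\ge\frac1{16}$ on $G$.

The gate supplies the indicators $\mathbf 1[q_{t+1,i}\ge a]=\mathbf 1[\lambda_{i,a}>0]$ at level $t+1$. Every function of $q_{t+1,i}$ is an affine combination of them. Together with
$$
z_{t+1,i}=(z_{t,i})_+-N_{t+1}\sum_a\mathbf 1[\lambda_{i,a}>0],
$$
this proves (a).

For (b), use

$$
\beta_{t,\tau}(q_t)=\sum_{b\in[M]}\Bigl(\beta_{t,\tau}(q_{t,1},b)+\mathbf 1[q_{t,2}=b]-1\Bigr)_+. \tag{5.4}
$$

The arguments on the right are available at level $t$ by (a).

For (c), abbreviate $\beta_\tau=\beta_{t-1,\tau}(q_{t-1})$. Then
$$
\begin{aligned}
\rho_{t-1}&=\sum_\tau\beta_\tau\,\rho_{t-2}E_\tau,\\
z_{t+1,i}\,\rho_{t-1}&=\sum_\tau\beta_\tau\,z_{t,i}\rho_{t-2}E_\tau-N_{t+1}\sum_{\tau,a}\beta_\tau\,\mathbf 1[\lambda_{i,a}>0]\,\rho_{t-2}E_\tau.
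\end{aligned}
$$
Every entry of every summand is a gate applied to a nonnegative function available at level $t$. The new layer has $O(RM)$ neurons in all. ∎

### 5.4 The last two layers

**Proposition 5.4.** *The function $F$ in (5.1) satisfies $\mathsf W_{s+1}(F)=O(R^3M)$, with a constant depending only on $D$ and $H$.*

*Proof.* If $s=1$, expand $A_1$ by (5.2) and apply (4.1) to each of the $R$ terms.

Let $s\ge2$. Use the layers of Lemma 5.3, and run the network for $\pi$ beside them, so that $\pi$ is an affine function of layer $s$. Put $\zeta=z_{s-1}\in[0,M)^2$.

The function $F$ vanishes outside $G$. On $G$, expanding the last three matrices by (5.2) gives

$$
F(z)=\sum_{\tau,\tau',\tau''}\beta\,\beta'\,\rho\sum_{q\in S}H(\zeta-q), \tag{5.5}
$$

where, for each triple of indices,
$$
\begin{aligned}
\beta&=\beta_{s-2,\tau}(q_{s-2}),&\rho&=\rho_{s-3}E_\tau E_{\tau'}E_{\tau''}v\ge0,\\
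\beta'&=\beta_{s-1,\tau'}(q_{s-1}),&S&=\{q:\beta_{s,\tau''}(q)=1\}.
\end{aligned}
$$
We realize each term, extended by zero outside $G$, with $O(M)$ neurons in layers $s$ and $s+1$.

Take $\ell_i,h_j,\epsilon_j$ from Proposition 4.3 for the set $S$. By Lemma 5.3(c), each $\rho\,\ell_i(\zeta)$ is available at level $s-1$. Layer $s$ computes
$$
\bigl(\rho\,\ell_i(\zeta)\bigr)_+=\rho\,\ell_i(\zeta)_+.
$$
It also copies $\beta$, and computes $\beta'$ by (5.4). Choose $\Lambda_1\ge\max_j\sup_G|\rho\,h_j(\zeta)|$. There are then affine functions $\widehat h_j$ of layer $s$ with
$$
\widehat h_j=\rho\,h_j(\zeta)-\Lambda_1(2-\beta-\beta')\qquad\text{on }G.
$$
By Lemma 5.2, choose $\Lambda_2>0$ so that every $\widehat h_j-\Lambda_2\pi$ is nonpositive outside $G$. The last layer produces

$$
\sum_j\epsilon_j\bigl(\widehat h_j-\Lambda_2\pi\bigr)_+. \tag{5.6}
$$

We check that this is the required term at every point.

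*Case 1: $z\notin G$.* Every neuron in (5.6) is zero.

*Case 2: $z\in G$ and $\beta\beta'\rho=0$.* Every $\widehat h_j$ is nonpositive, so (5.6) is zero, as is the term of (5.5).

*Case 3: $z\in G$, $\beta=\beta'=1$ and $\rho>0$.* Now (5.6) equals
$$
\rho\sum_j\epsilon_j\bigl(h_j(\zeta)-P\bigr)_+,\qquad P=\Lambda_2\pi(z)/\rho\ge0.
$$
If $z\in G_{1/8}$, then $P=0$, and (4.1) gives the required value. Otherwise $\zeta\notin(\frac18,M-\frac18)^2$. The expression then vanishes by (4.2), and so does every $H(\zeta-q)$.

Summing over the $O(R^3)$ triples completes the proof. ∎

*Proof of Theorem 1.1(i).* Run in parallel the boundedly many networks given by Lemma 5.1 and Proposition 5.4. The depth is $s+1=L$, and the width is $O(R^3M)$. Since $M\le2\cdot2^{n/(L-1)}$, the bound holds with $\sigma=3(r+1)$, and with $\sigma=3$ for a rational mask. ∎

## 6 Other dimensions

This section proves Theorem 1.3.

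### 6.1 The line

In one variable, a single layer can both read a digit and apply its matrix.

*Proof of Theorem 1.3(i).* Put $s=L$, $M=2^{\lceil n/L\rceil}$ and $N_t=M^{s-t}$. The proof of Lemma 5.1 reduces the claim to the univariate form of (5.1), with nonnegative matrices and $H$ supported in $[\frac14,\frac34]$. Define
$$
F_s=vH,\qquad F_{t-1}(x)=\sum_{q\in[M]}A_t(q)\,F_t(x-qN_t).
$$
Then $F=u^\top F_0$, and $F_t$ is supported in $[\frac14,N_t-\frac14]$.

Let $\theta_t:\mathbb R\to\mathbb R^2$ be the continuous function that equals $(1,x)$ on $[\frac14,N_t-\frac14]$, vanishes outside $(0,N_t)$, and is affine on the two remaining intervals. If $x'$ is the point of $[\frac14,N_t-\frac14]$ nearest to $x$, then for some $\lambda\in[0,1]$,

$$
\theta_t(x)=\lambda\,(1,x'),\qquad F_t(x)=\lambda F_t(x'). \tag{6.1}
$$

After $t$ layers we maintain a pair $(\rho,\xi\rho)$, where $\rho$ is a nonnegative row vector, $\xi$ is real, and $F(x)=\rho F_t(\xi)$. Initially $\rho=u^\top$ and $\xi=x$. For $t\le s-2$, the next pair is
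$$
\sum_{q\in[M]}\theta_{t+1}(\xi-qN_{t+1})\otimes\rho A_{t+1}(q).
$$
At most one $q$ has $\xi-qN_{t+1}\in(0,N_{t+1})$, so (6.1) shows that the invariant is preserved.

Each entry of the new pair has the form $\sum_i\rho_i\psi_i(\xi)$. Here the $\psi_i$ are compactly supported CPwL functions with breakpoints in a common set of $O(M)$ numbers $b$. The entry is therefore a linear combination of the $O(M)$ neurons $(\xi\rho_i-b\rho_i)_+$. The output $\rho F_{s-1}(\xi)$ has the same form and is computed by layer $s$. ∎

### 6.2 Two pyramids in higher dimension

Let $B$ be $\lambda I$ or $\lambda B_0$. The matrix $B_0$ is invertible, since its determinant is a nonzero integer polynomial in its off-diagonal entries. Put $r=1$ in the first case and $r=d-1$ in the second. We must show that the optimal width has order $2^{n/(L-2+1/r)}$.

Write $x^k=k+(\frac12,\dots,\frac12)$ and
$$
P_M(x)=\sum_{k\in[M]^d}g_B(x-x^k).
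$$
After an affine change of input, $V^ng_B$ becomes $P_{2^n}$. Let $\ell_1,\dots,\ell_d$ be the rows of $B$, viewed as linear forms.

For $B=\lambda I$, put $\varepsilon=\frac18$. For $B=\lambda B_0$, choose $0<\varepsilon\le\frac18$ so that

$$
4\varepsilon\|\ell_i\|_1\le|\ell_i(e_1)|\qquad(i\ge2). \tag{6.2}
$$

This choice is independent of $\lambda$. Take $\lambda$ large enough that $g_B$ is supported in $[-\varepsilon,\varepsilon]^d$.

*Proof of the upper bounds in Theorem 1.3(ii).* We first write $P_M=\sum_j(h_j)_+$ with two layers of width $O(M^r)$. For $B=\lambda I$, the single function
$$
h=1-\lambda\sum_i\operatorname{dist}\bigl(x_i,\tfrac12+[M]\bigr)
$$
suffices.

For $B=\lambda B_0$, divide the centers $x^k$ into $M^{d-1}$ rows $Z$ parallel to $e_1$. Let $Z_i$ be the set of $i$-th coordinates of the points of $Z$, and put
$$
h_Z(x)=1-\sum_i\operatorname{dist}\bigl(\ell_i(x),\ell_i(Z)\bigr)-\frac1\varepsilon\sum_i\bigl(\operatorname{dist}(x_i,Z_i)-\varepsilon\bigr)_+.
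$$
Outside the cubes of radius $2\varepsilon$ about the points of $Z$, we have $h_Z\le0$. On the cube about $x^k\in Z$, the first sum equals $\|B(x-x^k)\|_1$, by (6.2) and because $\ell_1(Z)$ is a single point. The second sum vanishes on the support of $g_B(\cdot-x^k)$. Thus $(h_Z)_+$ is the sum of the pyramids in the row.

The breakpoints of the $i$-th term of the first sum are values of $\ell_i$ on $\frac12\mathbb Z^d\cap[0,M]^d$. Since $\ell_i$ does not involve $x_i$, there are $O(M^{d-1})$ such values over all rows. The second sums need $O(M)$ further neurons. This gives the claimed width, and settles $L=2$.

For $L\ge3$, put $\alpha=n/(L-2+1/r)$. Choose nonnegative integers $m_1,\dots,m_{L-2}\le\lceil\alpha\rceil$ and $m'\le\lceil\alpha/r\rceil$ with sum $n$. Set $N_t=2^{n-m_1-\dots-m_t}$ and $M=N_{L-2}=2^{m'}$. Take $G_\eta$ and $\pi$ from §5.2 with $j=L-2$; all the ratios $N_{t-1}/N_t$ are at most $2^{\alpha+1}$.

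The construction of Lemma 5.3(a), with these ratios as radices, makes $\zeta=z\bmod M$ available on $G_{1/16}$ at level $L-2$. Layer $L-1$ supplies $\pi$ and functions $\widehat h_j$ equal to $h_j(\zeta)$ on that set. For large $\Lambda$,
$$
P_{2^n}=\sum_j\bigl(\widehat h_j-\Lambda\pi\bigr)_+.
$$
This is immediate on $G_{1/8}$ and outside $G_{1/16}$. On the remaining set, $P_M(\zeta)=0$, so every $h_j(\zeta)\le0$ and both sides vanish. All layers have width $O(2^\alpha)$. ∎

*Proof of the lower bounds in Theorem 1.3(ii).* For $B=\lambda I$, restrict $P_{2^n}$ to the plane $x_3=\dots=x_d=\frac12$. Proposition 1.2(a) and Theorem 1.1(ii) give the bound.

Let $B=\lambda B_0$ and $\ell'=\ell_2+\dots+\ell_d$. Consider the relatively open $(d-2)$-simplex
$$
\Sigma=\{x:\ \ell_1(x)=0,\ \ell'(x)=1,\ \ell_i(x)>0\text{ for }i\ge2\}.
$$
At a point of $\Sigma$, the homogeneous part of $g_B$ is $(-\ell'(h)-|\ell_1(h)|)_+$. Its odd part is nonzero and vanishes on an open set. So every point of $\Sigma$ is a corner.

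We claim that, for any hyperplane, the vectors $k$ for which it contains $\Sigma+x^k$ are collinear. A hyperplane containing a translate of $\Sigma$ is a level set of a nonzero linear combination of $\ell_1$ and $\ell'$. If two integer vectors $k,k'$ lie in the kernel of this combination, then
$$
\ell_1(k)\ell'(k')-\ell_1(k')\ell'(k)=0.
$$
Write $\ell_1=\lambda\sum_{i\ge2}\theta_ix_i$ and $\ell'=\lambda\sum_j\psi_jx_j$. Because $d\ge3$, the numbers $\theta_2,\dots,\theta_d,\psi_1,\dots,\psi_d$ are sums of disjoint nonempty sets of off-diagonal entries of $B_0$. They are therefore algebraically independent. The last equation reads
$$
\sum_{i\ge2}\sum_j\theta_i\psi_j\,(k_ik'_j-k'_ik_j)=0.
$$
Hence all $2\times2$ minors of $(k,k')$ vanish, which proves the claim.

Now let a network of width $W$ and depth $L$ realize $P_{2^n}$. Suppose its first $L-2$ layers are affine on a cube of side $b$ that has integer vertices and lies in $[0,2^n]^d$. On this cube, the nonconstant preactivations of layer $L-1$ define at most $W$ hyperplanes. Off these hyperplanes the network is locally shallow, so they contain every interior corner.

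Each of the $b^d$ translates of $\Sigma$ in the cube is thus covered by finitely many hyperplanes. Being convex, it lies in one of them. By the claim, one hyperplane contains at most $b$ translates. Consequently $W\ge b^{d-1}$.

Choose $b=\lfloor W^{1/(d-1)}\rfloor+1$, so that no such cube exists, and put $N=\lfloor2^n/b\rfloor$. If $N\ge1$, Lemma 3.2 applied to $[0,Nb]^d$ gives $N\le d4^{d-1}(W+1)^{L-2}$. The same inequality is trivial for $N=0$. Therefore
$$
2^n<(N+1)\,b\le C_d\,(W+1)^{L-2+\frac1{d-1}}.
$$
The exponent is at least $1/(d-1)$, so taking roots gives the lower bound with a constant independent of $L$. ∎

## 7 Conclusions and outlook

The fixed-width theorem of [2] is one end of a tradeoff that extends down to two hidden layers. For corner-rich planar dyadic cascades, the optimal width along the whole range is $2^{n/(L-1)}$, up to a power of the logarithm of the width. The loss of one layer relative to the line comes from corners, which the last hidden layer cannot create by itself. In higher dimension corners form faces, and Theorem 1.3 shows that the position of these faces relative to the lattice can change the exponent.

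Three questions remain open. The first is whether the factor $m^\sigma$ in Theorem 1.1 can be removed. The second is to find the exponent for planar cascades that are not corner-rich, such as those with fractal support. The third is whether, for $d\ge3$, some dyadic cascade needs a larger exponent than $1/(L-2+\frac1{d-1})$.
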